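# A Short Proof of Local Identifiability in Constrained Analysis Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analysis operator can be learned from cosparse signals by minimising an $\ell_1$ cost over the uniformly normalised tight frames. Yaghoobi, Nam, Gribonval and Davies gave a null space condition under which the operator behind the data is a local minimum of this non-convex program. We derive their theorem from two elementary inequalities and the fact that a positive continuous function on a sphere has a positive minimum. The proof uses no linearised program, tangent cone, directional derivative or sign pattern, and it is valid where the constraint set is not a manifold. It also yields a formula for a radius within which the cost grows at least linearly.

## I. Introduction

Many signals become sparse after a suitable linear transform. A piecewise constant image, for example, has few non-zero finite differences. When no such transform is known, one can try to learn it by making a set of examples as sparse as possible. This raises a basic question: if a particular transform underlies the examples, does the learning criterion prefer it to its neighbours? Our subject is how little is needed to prove that it does.

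### A. Cosparse Signals and Operator Learning

A signal $\mathbf x\in\mathbb R^n$ is $q$-*cosparse* for an operator $\mathbf\Omega\in\mathbb R^{a\times n}$ if $\mathbf{\Omega x}$ has at least $q$ zeros [2]. Yaghoobi *et al.* [1] learn $\mathbf\Omega$ by minimising the $\ell_1$ norm of the analysed examples over the uniformly normalised tight frames (UNTFs). Their identifiability theorem [1, Theorem 1] assumes an inequality on the subspace given by the *linearised* UNTF equations, and concludes local optimality under the *quadratic* ones. The difficulty is that the difference of two UNTFs need not belong to this subspace.

### B. Contributions

1. We give a short, self-contained proof of [1, Theorem 1] under its original hypothesis. We extend the hypothesis to an inequality on all matrices, and apply that inequality directly to the difference of two UNTFs.
2. The same lines give a stronger conclusion. One constant $\kappa>0$ is both a radius of optimality and a lower bound on the rate at which the cost grows.

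### C. Related Work

The argument of [1] has four stages. The learning problem is replaced by a linearised program (Proposition 2 there, stated without proof by appeal to variational analysis). This program is reparametrised with a singular value decomposition. A directional derivative is then computed from the signs of the coefficients (Lemma 3), and finally its signed part is bounded. In dictionary learning, Gribonval and Schnass [3] and Geng *et al.* [4, Lemma 3.1] also reduce to a tangent space. They work on a constraint manifold, whereas the set of UNTFs can have singular points; see [5] and Remark 2.

The shortest complete route we know from the literature uses the classical first-order sufficient condition for a strict local minimum; see, *e.g.*, [6], [7]. One normalises a sequence of competitors and extracts a limiting direction. One then shows that this direction solves the linearised equations and has a non-positive directional derivative. The last two stages of [1] finish the argument. From this route we keep only the compactness of the sphere. Lemma 1 replaces both passages to the limit, the derivative and the sign analysis. The resulting proof is direct and produces a radius, which the argument by contradiction does not.

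Our ingredients are themselves familiar. Inequality (5) is the usual null space estimate of sparse recovery [8], [9, Ch. 4], and (9) is a form of the robust null space property [9, Sec. 4.3]. Absorbing a quadratic error into linear growth is the idea behind strong uniqueness [10]. For the expected cost in complete dictionary learning, Wang *et al.* [11] proved sharpness and gave an explicit region of optimality. What we add is the short derivation for the UNTF problem, in which the quadratic part of the constraint plays the role of measurement noise.

### D. Notation and Terminology

For any array, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the $\ell_1$, $\ell_2$ and maximum norms of its entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The matrix $\mathbf A_\Lambda$ agrees with $\mathbf A$ on an index set $\Lambda$ and vanishes on the complement $\bar\Lambda$. The rows of $\mathbf\Omega$, $\mathbf\Omega_0$ and $\Delta$ are $\omega_i$, $\omega_{0i}$ and $\delta_i$.

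### E. Organisation of the Paper

Section II states the problem and the hypothesis. Section III-A contains the whole proof, and Section III-B records some variations. The appendix matches our notation for the hypothesis with that of [1].

## II. Formulation of the Identifiability Problem

### A. The Constrained Learning Program

The training signals are the columns of $\mathbf X\in\mathbb R^{n\times l}$, which has rank $n$, as is assumed throughout [1]. The noiseless learning program is

$$
\min_{\mathbf\Omega\in\mathcal C}\|\mathbf{\Omega X}\|_1,\qquad
\mathcal C=\{\mathbf\Omega\in\mathbb R^{a\times n}:\ \mathbf\Omega^T\mathbf\Omega=\mathbf I,\ \ \|\omega_i\|_2=c\ \ \forall i\},
\tag{1}
$$

where necessarily $c^2=n/a$. Permuting rows or changing their signs preserves both the cost and $\mathcal C$, so a minimiser can be unique only locally.

**Definition 1 (Locally Identifiable [1]).** An operator $\mathbf\Omega_0\in\mathcal C$ is *locally identifiable* from $\mathbf X$ if it is a local minimum of (1).

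The definition in [1] is phrased for programs with a continuous cost and a locally connected constraint set. Program (1) is of this kind, because real algebraic sets are locally connected. The proof does not use this fact.

### B. The Null Space Condition

Fix $\mathbf\Omega_0\in\mathcal C$ and let $\Lambda$ be the support of $\mathbf\Omega_0\mathbf X$. For $\Delta\in\mathbb R^{a\times n}$, define

$$
L(\Delta)=\Big(\Delta^T\mathbf\Omega_0+\mathbf\Omega_0^T\Delta,\ \ \big(2\langle\omega_{0i},\delta_i\rangle\big)_{i=1}^a\Big),
\tag{2}
$$

$$
g(\Delta)=\|(\Delta\mathbf X)_{\bar\Lambda}\|_1-\|(\Delta\mathbf X)_{\Lambda}\|_1 .
\tag{3}
$$

The hypothesis of [1, Theorem 1] is

$$
g(\Delta)>0\quad\text{for every }\Delta\neq\mathbf 0\text{ with }L(\Delta)=\mathbf 0 .
\tag{4}
$$

It is written there in the variable $\Delta_z=\Delta\mathbf X$ (see the appendix), with the exclusion of the zero matrix left implicit. The cosparsity level $q$ enters only through $\Lambda$, so what follows holds for every $q$ and every cosupport.

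## III. Theoretical Analysis

### A. Local Identifiability

We first record what a step between two UNTFs does to the cost and to $L$.

**Lemma 1.** *If $\mathbf\Omega=\mathbf\Omega_0+\Delta$ belongs to $\mathcal C$, then*

$$
\|\mathbf{\Omega X}\|_1-\|\mathbf\Omega_0\mathbf X\|_1\ \ge\ g(\Delta),
\tag{5}
$$

$$
\|L(\Delta)\|_\infty\ \le\ \|\Delta\|_F^2 .
\tag{6}
$$

*Proof.* Add $\Delta\mathbf X$ to $\mathbf\Omega_0\mathbf X$. The modulus of entry $(i,j)$ rises by exactly $|(\Delta\mathbf X)_{ij}|$ on $\bar\Lambda$, and falls by at most $|(\Delta\mathbf X)_{ij}|$ on $\Lambda$. Summing gives (5).

Subtracting the equations of $\mathcal C$ at $\mathbf\Omega_0$ from those at $\mathbf\Omega$, with the row norms squared, gives

$$
L(\Delta)=-\big(\Delta^T\Delta,\ (\|\delta_i\|_2^2)_{i=1}^a\big).
$$

Every row and column of $\Delta$ has length at most $\|\Delta\|_F$, so Cauchy–Schwarz gives (6). ∎

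**Theorem 1.** *If (4) holds, then*

$$
\kappa:=\min_{\|\Delta\|_F=1}\max\{g(\Delta),\ \|L(\Delta)\|_\infty\}
\tag{7}
$$

*is positive, and every $\mathbf\Omega\in\mathcal C$ with $\|\mathbf\Omega-\mathbf\Omega_0\|_F<\kappa$ satisfies*

$$
\|\mathbf{\Omega X}\|_1\ \ge\ \|\mathbf\Omega_0\mathbf X\|_1+\kappa\,\|\mathbf\Omega-\mathbf\Omega_0\|_F .
\tag{8}
$$

*In particular, $\mathbf\Omega_0$ is a strict local minimum of (1), and hence locally identifiable.*

*Proof.* The function minimised in (7) is continuous, and by (4) it is positive at every point of the compact unit sphere. Hence $\kappa>0$. By scaling,

$$
\max\{g(\Delta),\ \|L(\Delta)\|_\infty\}\ \ge\ \kappa\|\Delta\|_F\qquad\text{for all }\Delta .
\tag{9}
$$

Take $\Delta=\mathbf\Omega-\mathbf\Omega_0$ with $0<\|\Delta\|_F<\kappa$. By (6), the second term in the maximum is less than $\kappa\|\Delta\|_F$. Therefore $g(\Delta)\ge\kappa\|\Delta\|_F$, and (5) gives (8). ∎

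**Remark 1.** The proofs in [1] express identifiability as the statement that $\Delta=\mathbf 0$ is the only minimiser of $\|(\mathbf\Omega_0+\Delta)\mathbf X\|_1$ subject to $L(\Delta)=\mathbf 0$. This form of the conclusion is immediate from (4) and (5), since the proof of (5) applies to every $\Delta$.

**Remark 2.** Condition (4) can hold where $\mathcal C$ is not a manifold, so a proof of the full theorem must cover such points. Take $\mathbf\Omega_0=\frac1{\sqrt2}[\mathbf I\ \ \mathbf I]^T\in\mathbb R^{4\times2}$ and $\mathbf X=\mathbf I$. The equations $\langle\omega_{0i},\delta_i\rangle=0$ force $\Delta_\Lambda=\mathbf 0$, which gives (4).

Four rows of length $1/\sqrt2$ with angles $\theta_k$ form a tight frame exactly when $\sum_k e^{2\mathrm i\theta_k}=0$. The summands are then the sides of a possibly degenerate rhombus, so this says that the rows split into two orthogonal pairs. Near $\mathbf\Omega_0$, the first row can pair with either the second or the fourth. Thus $\mathcal C$ is locally the union of two surfaces crossing along a curve.

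### B. Extensions of the Argument

The proof of Theorem 1 uses only (4), (5), (6), and the continuity and positive homogeneity of $g$. It therefore has the following variations, none of which is needed above.

**Remark 3 (Known signs).** For $z\ne0$ we have $|z+d|-|z|\ge\operatorname{sgn}(z)\,d$. Using this on $\Lambda$ shows that (5) remains true with $g$ replaced by

$$
g_s(\Delta)=\|(\Delta\mathbf X)_{\bar\Lambda}\|_1-\big|\langle\operatorname{sgn}(\mathbf\Omega_0\mathbf X),\Delta\mathbf X\rangle\big|,
$$

where $\operatorname{sgn}(0)=0$. Theorem 1 and its proof then hold verbatim for $g_s$. This proves that the weaker, sign-dependent condition of [1, Lemma 3] is also sufficient.

**Remark 4 (Approximately cosparse data).** Let $\Lambda$ be any index set for which (4) holds, and put $\epsilon=\|(\mathbf\Omega_0\mathbf X)_{\bar\Lambda}\|_1$. On $\bar\Lambda$, use $|z+d|-|z|\ge|d|-2|z|$. Then (5) and (8) hold with $2\epsilon$ subtracted from their right-hand sides. Hence any $\mathbf\Omega\in\mathcal C$ with $\|\mathbf\Omega-\mathbf\Omega_0\|_F<\kappa$ which costs no more than $\mathbf\Omega_0$ satisfies $\|\mathbf\Omega-\mathbf\Omega_0\|_F\le2\epsilon/\kappa$.

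**Remark 5 (Prescribed null space).** The constraint $\mathbf\Omega^T\mathbf\Omega=\mathcal P_{\mathcal N^\perp}$, with $\mathcal P_{\mathcal N^\perp}$ the orthogonal projection onto the complement of a proper subspace $\mathcal N$, is also considered in [1]. Lemma 1 is unaffected, because this right-hand side cancels in the subtraction. Every admissible operator now vanishes on $\mathcal N$. Theorem 1 thus holds with (4) and (7) restricted to the matrices $\Delta$ that vanish on $\mathcal N$.

## IV. Summary and Conclusion

Under the null space condition of [1], a step of length $t$ either raises the cost by at least $\kappa t$ or violates the linearised constraints by at least $\kappa t$. A step between two UNTFs violates them by at most $t^2$, so it must raise the cost when $0<t<\kappa$. This proves the identifiability theorem, with a radius and a growth rate. As in [1], the result is local, and it does not say how many random training signals are needed for the hypothesis to hold.

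## Appendix: The Hypothesis in the Original Coordinates

Let $\mathbf X=\mathbf U\Sigma_1\mathbf V_1^T$ be a reduced singular value decomposition, let the columns of $\mathbf V_0$ span $\ker\mathbf X$, and put $\mathbf Z_0=\mathbf\Omega_0\mathbf X$. The hypothesis in [1] is that $\|(\Delta_z)_\Lambda\|_1<\|(\Delta_z)_{\bar\Lambda}\|_1$ for all non-zero $\Delta_z\in\mathbb R^{a\times l}$ satisfying

$$
\begin{aligned}
\mathbf V_1^T(\Delta_z^T\mathbf Z_0+\mathbf Z_0^T\Delta_z)\mathbf V_1&=\mathbf 0,\\
\operatorname{diag}\big(\Delta_z\mathbf V_1\Sigma_1^{-2}\mathbf V_1^T\mathbf Z_0^T\big)&=\mathbf 0,\\
\Delta_z\mathbf V_0&=\mathbf 0 .
\end{aligned}
$$

The solution space is denoted by $\mathcal T_{C_s}$ there. The third equation says that $\Delta_z=\Delta\mathbf X$ for some $\Delta$, which is unique because $\mathbf X$ has rank $n$. As $\mathbf{XV}_1=\mathbf U\Sigma_1$ is invertible, the first equation becomes $\Delta^T\mathbf\Omega_0+\mathbf\Omega_0^T\Delta=\mathbf 0$. As $\mathbf{XV}_1\Sigma_1^{-2}\mathbf V_1^T\mathbf X^T=\mathbf I$, the second becomes $\langle\omega_{0i},\delta_i\rangle=0$ for all $i$. Thus $\Delta\mapsto\Delta\mathbf X$ is a linear bijection from $\ker L$ onto $\mathcal T_{C_s}$, and the hypothesis is exactly (4).
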